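# A One-Episode Proof of the Error Bound for Dynamics Adapted Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the error bound of Z. Liu et al. (2023) for Imitation Learning when the expert and the learner act under different dynamics. Its original proof perturbs the resolvent of a transition matrix. We observe that the regularizer of their algorithm is already, up to the factor $1-\gamma$, the KL divergence between the two laws of one randomly stopped episode. A single use of Pinsker's inequality then replaces the perturbation analysis. The proof takes a few lines and improves the error from $O\big(\frac{\gamma}{1-\gamma}\sqrt{\varepsilon^*}\big)$ to $O\big(\frac{\gamma}{\sqrt{1-\gamma}}\sqrt{\varepsilon^*}\big)$ for every discount factor $\gamma$, where $\varepsilon^*$ is the dynamics discrepancy of the optimal target policy.

## 1 Introduction

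Adversarial Imitation Learning trains a policy by matching its state-action distribution to that of an expert (Ho & Ermon, 2016; Fu et al., 2018). Often the demonstrations come from a *source domain*, while the learner acts in a *target domain* with other dynamics. For this setting, Z. Liu et al. (2023) proposed Dynamics Adapted Imitation Learning (DYNAIL), which penalizes a policy for visiting places where the two dynamics disagree. Their main result, Theorem 4.1, compares the learned policy with the optimal target policy. When both are run in the source domain, the first matches the expert almost as well as the second.

The work in proving this is to bound how far the state-action distribution of a policy moves when the dynamics change. The original proof bounds the error of each transition and then tracks how these errors propagate. We avoid the propagation step by comparing whole episodes, whose KL divergence can be computed exactly.

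### 1.1 Main contributions

- (**Simpler proof**) We prove the theorem with one likelihood ratio and one use of Pinsker's inequality (Appendix A.2). The argument has no transition matrix, resolvent, flow equation or recursion.
- (**Sharper guarantee**) The same argument gives an explicit constant and replaces the effective horizon $\frac1{1-\gamma}$ by its square root (Theorem 3.1).

### 1.2 Related work

**The original proof.** The only earlier proof of the theorem that we know is that of Z. Liu et al. (2023), which builds on Schulman et al. (2015) and Xu et al. (2021). It writes the state distribution as a resolvent, subtracts two resolvents, and bounds a Neumann series. It then passes from the state kernel back to the dynamics, averages Pinsker's inequality over state-action pairs, and lifts the result from states to pairs. We replace all of these steps. We keep their use of Lipschitz continuity, for which we supply a proof, and their final comparison of the two policies.

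**Simulation lemmas.** The usual alternative to resolvents is a recursive error bound, as in the simulation lemma (Kearns & Singh, 2002; see Lobel & Parr, 2024, for a sharp form). Such bounds are converted to KL divergence by applying Pinsker's inequality to each transition, as in Dann et al. (2026). Moulin & Neu (2023, Lemma A.1) run the recursion directly in KL divergence, for two policies under the same dynamics. Their argument uses the flow equation, the chain rule, joint convexity and data processing, and combined with Pinsker's inequality it also gives a square-root horizon. We use an identity in place of the recursion.

**Trajectory-level arguments.** Closest to our method, Eysenbach et al. (2021) apply Pinsker's inequality to whole trajectories to compare returns across domains, and that idea is theirs. J. Liu et al. (2021) prove a related guarantee for a KL objective on trajectories. Representing a discounted distribution by a geometric stopping time is standard; A. Liu (2026) uses it together with KL divergences between path laws. Our contribution is to see that these two devices, with an episode forced to make at least one transition, prove the DYNAIL bound directly.

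## 2 Background and Problem Setting

### 2.1 Source and target domains

The two domains share a state space $\mathcal S$, an action space $\mathcal A$, a reward, an initial distribution $d_0$ and a discount factor $\gamma\in(0,1)$. The target dynamics are $M$ and the source dynamics are $M'$. We use the notation of countable spaces. On standard Borel spaces, read sums as integrals and ratios as Radon–Nikodym derivatives.

Let $\rho^M_{\pi,t}$ be the law of $(s_t,a_t)$ when the policy $\pi$ runs under $M$, and set
$$\rho^M_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho^M_{\pi,t}.$$
Define $\rho_\pi^{M'}$ in the same way, and let $\rho_{\exp}$ be this distribution for the expert in the source domain. We write $\mathbb D$ for the KL divergence, with natural logarithms. The support condition is that of Z. Liu et al. (2023).

**Assumption 1.** *$M'(s'\mid s,a)>0$ whenever $M(s'\mid s,a)>0$.*

### 2.2 The DYNAIL objective

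The *discrepancy* of a policy is
$$\varepsilon(\pi)=\mathbb E_{(s,a)\sim\rho^M_\pi}\big[\mathbb D\big(M(\cdot\mid s,a)\,\|\,M'(\cdot\mid s,a)\big)\big].$$
In the analysis of DYNAIL, the imitation reward is the logit of the optimal discriminator, clipped to $[-C,C]$ for a universal constant $C$. The imitation loss is therefore
$$\mathbb D_C(\rho\,\|\,\rho_{\exp})=\mathbb E_{(s,a)\sim\rho}\Big[\operatorname{clip}_{[-C,C]}\log\frac{\rho(s,a)}{\rho_{\exp}(s,a)}\Big],$$
where $\log(x/0)=+\infty$ for $x>0$. The learned policy $\widehat\pi$ solves the constrained problem (their Equation (14))
$$\min_\pi\ \mathbb D_C(\rho^M_\pi\,\|\,\rho_{\exp})\quad\text{subject to}\quad\varepsilon(\pi)\le\varepsilon. \tag{1}$$

We say that $\rho$ has *bounded logits* if $|\log(\rho/\rho_{\exp})|\le C$ holds $\rho$-almost surely. In that case $\mathbb D_C(\rho\,\|\,\rho_{\exp})=\mathbb D(\rho\,\|\,\rho_{\exp})$. The original analysis treats the logits as bounded in both domains, which is how it obtains Lipschitz continuity, and so it writes $\mathbb D$ throughout. We cover both that case and the case of active clipping.

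## 3 Theoretical Analysis

As in the original result, the constraint level is set by the optimal target policy alone.

**Definition 3.1.** *Fix an optimal policy $\pi^*$ of the target domain and put $\varepsilon^*=\varepsilon(\pi^*)$, the least level at which $\pi^*$ is feasible in Equation (1).*

**Theorem 3.1.** *Let $\widehat\pi$ solve Equation (1) with $\varepsilon=\varepsilon^*$. Under Assumption 1,*
$$\mathbb D_C\big(\rho^{M'}_{\widehat\pi}\,\|\,\rho_{\exp}\big)\le\mathbb D_C\big(\rho^{M'}_{\pi^*}\,\|\,\rho_{\exp}\big)+2\sqrt2\,(C+1)\frac{\gamma}{\sqrt{1-\gamma}}\sqrt{\varepsilon^*}. \tag{2}$$
*If the distributions of $\widehat\pi$ and $\pi^*$ have bounded logits in both domains, then Equation (2) holds with $\mathbb D$ in place of $\mathbb D_C$, whether Equation (1) is posed with $\mathbb D_C$ or with $\mathbb D$.*

The proof is in Appendix A.2.

**Remark 3.1.** *Since $\frac{\gamma}{\sqrt{1-\gamma}}\le\frac{\gamma}{1-\gamma}$, this implies Theorem 4.1 of Z. Liu et al. (2023) for every $\gamma\in(0,1)$. The statement for $\mathbb D$ is false if the bound on the logits is simply dropped (Appendix A.3).*

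**Remark 3.2.** *The original analysis passes from a penalty $\eta\,\varepsilon(\pi)$ to the constraint in Equation (1) through the KKT conditions and a tuned $\eta$. That step can also be avoided. For an explicit $\eta$, every minimizer of the penalized loss satisfies Equation (2) (Appendix A.3).*

## 4 Conclusion and future work

The DYNAIL regularizer measures how well one episode distinguishes the two domains, and the error bound follows directly from this fact. Like the original theorem, ours assumes exact discriminators and classifiers. A natural next step is to account for the error of learning them from finitely many demonstrations.

## A Proofs

### A.1 Two elementary inequalities

**Pinsker's inequality.** For probability distributions $P$ and $P'$, we have $\|P-P'\|_1\le\sqrt{2\,\mathbb D(P\,\|\,P')}$ (Cover & Thomas, 2006, Lemma 11.6.1). This is the only result we quote.[^1]

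**Lipschitz continuity.** For fixed $q\ge0$, the function $x\mapsto x\operatorname{clip}_{[-C,C]}\log(x/q)$, with value $0$ at $0$, is continuous on $[0,\infty)$. Its slope is $\pm C$ where the clip is active and $1+\log(x/q)\in[1-C,1+C]$ elsewhere. Taking $q=\rho_{\exp}(s,a)$ and summing over $(s,a)$ gives
$$\big|\mathbb D_C(\rho\,\|\,\rho_{\exp})-\mathbb D_C(\rho'\,\|\,\rho_{\exp})\big|\le(C+1)\,\|\rho-\rho'\|_1. \tag{3}$$

### A.2 Proof of Theorem 3.1

**Lemma A.1** (One episode)**.** *Under Assumption 1, every policy $\pi$ satisfies*
$$\|\rho^M_\pi-\rho^{M'}_\pi\|_1\le\gamma\sqrt{\frac{2\,\varepsilon(\pi)}{1-\gamma}}.$$

*Proof of Lemma A.1.* Draw a length $T\ge1$, independently of the run of $\pi$, with $\Pr(T>t)=\gamma^t$ for all $t\ge0$. Let $P$ and $P'$ be the laws of the episode $(s_0,a_0,\dots,s_T,a_T)$ under $M$ and $M'$. In the ratio $P/P'$, the factors from $T$, $d_0$ and $\pi$ cancel. The transition at time $t$ is included with probability $\gamma^t$, so[^2]
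$$\mathbb D(P\,\|\,P')=\mathbb E_P\sum_{t<T}\log\frac{M(s_{t+1}\mid s_t,a_t)}{M'(s_{t+1}\mid s_t,a_t)}=\sum_{t\ge0}\gamma^t\,\mathbb E_{\rho^M_{\pi,t}}\big[\mathbb D\big(M(\cdot\mid s,a)\,\|\,M'(\cdot\mid s,a)\big)\big]=\frac{\varepsilon(\pi)}{1-\gamma}.$$
Under $P$, the last pair $(s_T,a_T)$ has law $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\rho^M_{\pi,t}$, and likewise under $P'$. The two domains agree at $t=0$, so $\rho^M_\pi-\rho^{M'}_\pi$ is $\gamma$ times the last-pair marginal of $P-P'$. By the triangle inequality and Pinsker's inequality,
$$\|\rho^M_\pi-\rho^{M'}_\pi\|_1\le\gamma\,\|P-P'\|_1\le\gamma\sqrt{\frac{2\,\varepsilon(\pi)}{1-\gamma}}. \qquad\square$$

*Proof of Theorem 3.1.* Write $L(\pi)=\mathbb D_C(\rho^M_\pi\,\|\,\rho_{\exp})$ and $L'(\pi)=\mathbb D_C(\rho^{M'}_\pi\,\|\,\rho_{\exp})$. Equation (3) and Lemma A.1 give
$$|L(\pi)-L'(\pi)|\le K\sqrt{\varepsilon(\pi)},\qquad K=(C+1)\,\gamma\sqrt{\frac{2}{1-\gamma}}. \tag{4}$$
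Both $\widehat\pi$ and $\pi^*$ have discrepancy at most $\varepsilon^*$, and $\widehat\pi$ minimizes $L$ among such policies. Hence
$$L'(\widehat\pi)\le L(\widehat\pi)+K\sqrt{\varepsilon^*}\le L(\pi^*)+K\sqrt{\varepsilon^*}\le L'(\pi^*)+2K\sqrt{\varepsilon^*},$$
which is Equation (2). With bounded logits, each of the four losses in this chain equals its unclipped version, so the same chain proves the statement for $\mathbb D$. $\square$

### A.3 Details for the remarks

Neither paragraph below is used in the proof of Theorem 3.1.

**Unbounded logits (Remark 3.1).** Take states $\{0,1\}$, initial state $0$, and actions $u$ and $v$ with rewards $1$ and $0$. Both the expert and $\pi^*$ always play $u$. Every target transition goes to $0$. Every source transition goes to $1$ with probability $p\in(0,1)$, and to $0$ otherwise. Assumption 1 holds, and every policy has discrepancy $\varepsilon^*=-\log(1-p)$.

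The unclipped target loss is $-\log(1-\gamma p)$ if $\pi(u\mid0)=1$, and infinite otherwise. So the policy $\widehat\pi$ that plays $u$ at $0$ and $v$ at $1$ is a minimizer. In the source domain it puts mass $\gamma p$ on $(1,v)$, which the expert never visits. Thus $\mathbb D(\rho^{M'}_{\widehat\pi}\,\|\,\rho_{\exp})=\infty$ while $\mathbb D(\rho^{M'}_{\pi^*}\,\|\,\rho_{\exp})=0$, however small $\varepsilon^*$ is.

**The penalized problem (Remark 3.2).** Let $0<\varepsilon^*<\infty$, and let $\widehat\pi$ minimize $L(\pi)+\eta\,\varepsilon(\pi)$ for some $\eta>0$. Equation (4) and the inequality $K\sqrt x\le\eta x+K^2/(4\eta)$ give
$$L'(\widehat\pi)\le L(\widehat\pi)+\eta\,\varepsilon(\widehat\pi)+\frac{K^2}{4\eta}\le L(\pi^*)+\eta\varepsilon^*+\frac{K^2}{4\eta}\le L'(\pi^*)+K\sqrt{\varepsilon^*}+\eta\varepsilon^*+\frac{K^2}{4\eta}.$$
For $\eta=K/(2\sqrt{\varepsilon^*})$ the error is $2K\sqrt{\varepsilon^*}$, as in Equation (2).

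[^1]: At the cost of a factor $\sqrt2$ in the constant, it too has a one-line proof. By Cauchy–Schwarz and $1-x\le-\log x$, we have $\|P-P'\|_1^2\le4\sum(\sqrt P-\sqrt{P'})^2=8\,\mathbb E_P\big[1-\sqrt{P'/P}\big]\le4\,\mathbb D(P\,\|\,P')$.

[^2]: The sum and the expectation may be exchanged. The negative part of $\log(M/M')$ is at most $M'/M$, whose mean under $M(\cdot\mid s,a)$ is at most $1$, and $\sum_t\gamma^t<\infty$.
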